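# A WIENER TEST FOR THE CONSISTENCY OF SEQUENTIAL BAYESIAN SAMPLING POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential sampling policy is inconsistent when it can settle on a subset of the measurement types while the others still hold useful information. Frazier and Powell excluded this, in exponential families, for policies that leave such a subset with probability bounded away from zero near each limiting belief. We replace their requirement by the divergence of a series of capacities, computed from independent samples and the one-step choice probabilities of the policy. The new condition is sufficient for arbitrary sampling distributions and priors. It is also necessary, for consistency from every initial design, for all policies with two measurement types and for index, softmax, and other regular policies with any finite number of types. In ranking and selection it gives a geometric characterization of consistency. It also shows that randomized optimal computing budget allocation (OCBA) is consistent even with tied means, and that the exponent 2 in its allocation formula is the largest with this property.

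**Key words.** sequential design, Bayesian consistency, capacity, Wiener test, ranking and selection

**AMS subject classifications.** 62L05, 62F15, 62F07, 60J45

## 1. Introduction

In Bayesian information collection, an experimenter takes noisy measurements one at a time, choosing each from a finite menu in light of the earlier results, and then makes a single decision. The rule for choosing measurements is *consistent* if the expected loss of that decision approaches the loss attainable with full knowledge of the sampling distributions. Forced exploration guarantees consistency. A rule without it may stop using a measurement type too early.

Frazier and Powell [10] gave a general way to rule out this failure. They consider each limiting belief at which a policy might be stuck, and require an open neighborhood in which the policy avoids the exhausted measurement types with probability bounded away from zero. Their theorem assumes an exponential family and a condition relating the values of single and joint measurements. It has no converse. It also does not treat policies whose chance of escaping tends to zero, or which escape only after certain fluctuations of the data.

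This article determines how much escape is needed. We divide the sample sizes into dyadic blocks, assign a capacity to the opportunities for escape in each block, and sum the capacities. Theorem 1 shows that divergence of this series gives consistency and that convergence of a matching upper series gives inconsistency from some initial design. The two series agree for a class of policies that we call regular. This class contains every policy with two measurement types, and every index or softmax policy that scores each type by its own sample. The sampling distributions and the prior are arbitrary, and no assumption on the value of information is made. The theorem of [10] is recovered by taking a constant lower bound on the chance of escape. For irregular policies with three or more types, our necessary and sufficient conditions need not meet, as an example in section 4 shows.

Other general consistency theorems concern particular families of policies. Bect, Bachoc, and Ginsbourger [3] treat stepwise uncertainty reduction under Gaussian process priors, Stange and Ginsbourger [16] extend this to vector-valued processes, and Kujala [15] treats myopic information-based designs. These works allow infinitely many measurement types, which we do not. Incomplete learning by an agent maximizing discounted rewards is studied in [1, 9]. In ranking and selection, the exploration guarantees of Wu and Zhou [17] for OCBA and of Jourdan et al. [13] for top-two rules assume distinct means. We know of no earlier series test that characterizes consistency of general adaptive policies.

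Several of our tools are borrowed. The form of the criterion is that of Wiener's test in potential theory. The closest version is that of Fukai and Uchiyama [11] for space-time lattice walks; see [4] for capacities of general Markov chains. We handle arbitrary sampling distributions by combining a maximal correlation inequality of the kind proved by Dembo, Kagan, and Shepp [8] with the norm argument used for walks on expanders [2]. Lemma 5 is modeled on the comparison of fine and nontangential limits by Brelot and Doob [5]. For softmax weights that depend only on sample sizes, our criterion reduces to the one in Rubin's urn theorem [7].

Section 2 describes the problem, and section 3 introduces boundary states and capacities. Section 4 contains the main theorem. Section 5 applies it to ranking and selection, and section 6 concludes. The lemmas and Theorem 1 are proved in the appendix.

## 2. Problem description

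We use the framework of [10] without its parametric assumptions. Throughout, $\mathbb N=\{0,1,\dots\}$, and all given sets and functions are measurable.

### 2.1. Sampling model

Let $\mathcal X$ be a finite set of measurement types. The parameter $\theta$ has an arbitrary prior on a standard Borel space. It determines a sampling distribution $G_x=P(\,\cdot\,;x,\theta)$ on a standard Borel space $\mathcal Y$ for each $x\in\mathcal X$. Given $\theta$, the variables $Y_{x,l}\sim G_x$, for $x\in\mathcal X$ and $l\ge1$, are independent. The $l$th measurement of type $x$ reveals $Y_{x,l}$.

A *sample* is a finite counting measure $m$ on $\mathcal Y$, with size $|m|$. A *state* $z=(z_x)_{x\in\mathcal X}$ consists of one sample for each type. Put
$$M_{x,l}=\sum_{i\le l}\delta_{Y_{x,i}},\qquad Z(n)=(M_{x,n_x})_{x\in\mathcal X}\quad\text{for }n\in\mathbb N^{\mathcal X}.$$
A *policy* assigns to each state $z$ a distribution $\Pi(z,\cdot)$ on $\mathcal X$. This includes every rule based on the posterior and the number of measurements taken.

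A run begins with a deterministic *initial design* $N_0\in\mathbb N^{\mathcal X}$. At time $t$ the state is $Z_t=Z(N_t)$. A type is drawn from $\Pi(Z_t,\cdot)$ using an independent uniform variable $\xi_{t+1}$, and its count is increased by one to give $N_{t+1}$. Let $\mathcal F_t$ be generated by the revealed observations and $\xi_1,\dots,\xi_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $N_\infty=\lim_tN_t$.

### 2.2. Loss function and consistency

Let $\mathcal I$ be a countable set of decisions, with nonnegative integrable losses $R(\theta;i)$, and put $\bar R_i=\mathbb E[R(\theta;i)\mid G_x,\ x\in\mathcal X]$. The policy is *consistent from $N_0$* if
$$\lim_{t\to\infty}\mathbb E\Big[\inf_i\mathbb E_tR(\theta;i)\Big]=\mathbb E\Big[\inf_i\bar R_i\Big].$$
It is *consistent* if this holds for $N_0=0$, as in [10], and *fully consistent* if it holds for every $N_0$.

A condition on the policy near its limiting states does not involve the initial design, so full consistency is the natural property to characterize. We show below that the two notions coincide when all choice probabilities are positive.

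## 3. Preliminary results

We first express consistency in terms of limiting states. We then develop the results on independent samples that underlie the test.

### 3.1. Boundary states and the value of information

Let $n\in(\mathbb N\cup\{\infty\})^{\mathcal X}$, with $S=\{x:n_x=\infty\}$ nonempty. The information obtained from the counts $n$ is summarized by
$$B_n=\big(S,\ (G_x)_{x\in S},\ (M_{y,n_y})_{y\notin S}\big).$$
With $\Delta_i=\bar R_i-\inf_{i'}\bar R_{i'}$, the value of the information still missing is
$$g(B_n)=\inf_i\mathbb E[\Delta_i\mid B_n].$$
It is zero when $S=\mathcal X$.

When $S\ne\mathcal X$, we call a value $b$ of $B_n$ a *boundary state*, and call the types in $S^c=\mathcal X\setminus S$ *frozen*. A boundary state is *sticking* if $g(b)>0$. "Almost every $b$" refers to the law of $B_n$, for each of the countably many $n$. None of these notions depends on the policy.

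**LEMMA 1.** *Fix an initial design. For integrable $\varphi(\theta)$, we have $\mathbb E_t\varphi(\theta)\to\mathbb E[\varphi(\theta)\mid B_n]$ almost surely on $\{N_\infty=n\}$. Moreover, the following are equivalent:*

(i) *the policy is consistent from this design;*

(ii) $\mathbb P\{N_\infty=n,\ g(B_n)>0\}=0$ *for every $n$;*

(iii) $\mathbb P\{N_\infty\le n,\ g(B_n)>0\}=0$ *for every $n$.*

Suppose that $\Pi(z,x)>0$ for all $z$ and $x$. Given $\theta$ and all the $Y_{x,l}$, the run from $0$ visits any prescribed design with positive probability, and then continues as a run from that design. By (ii), such a policy is fully consistent whenever it is consistent.

### 3.2. Capacity

In this subsection $Y_1,Y_2,\dots$ are independent with a fixed law $G$, and $M_l=\sum_{i\le l}\delta_{Y_i}$. Let $q$ be a function from samples to $[0,1]$, and let $J_j=\{2^j,\dots,2^{j+1}-1\}$. The potential of a function $f\ge0$ in the block $J_j$ is
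$$V_jf(m)=\sum_{l=|m|}^{2^{j+1}-1}\mathbb Ef(m+M_{l-|m|}),\qquad |m|\in J_j.$$
Define the capacities and the *Wiener series* of $q$ by
$$\operatorname{cap}_j(q;G)=\sup\Big\{\sum_{l\in J_j}\mathbb Ef(M_l):\ 0\le f\le q,\ V_jf\le1\Big\},\qquad W(q;G)=\sum_{j\ge0}\operatorname{cap}_j(q;G).\tag{1}$$
Thus each capacity is the value of a linear program. The series increases with $q$, and $W(cq;G)\ge cW(q;G)$ for $0<c\le1$.

**LEMMA 2.** *Let $p_j=1-\mathbb E\prod_{l\in J_j}(1-q(M_l))$. Then $p_j\le\operatorname{cap}_j(q;G)\le2p_j$.*

In particular, positive constants have infinite Wiener series. The next lemma shows that the blocks may be treated as if they were independent, at the cost of a universal constant.

**LEMMA 3.** *For all $G$, $q$, and $0\le j_0<j_1$,*
$$\mathbb E\prod_{l=2^{j_0}}^{2^{j_1}-1}\big(1-q(M_l)\big)\le\exp\Big(-\frac1{16}\sum_{j=j_0}^{j_1-1}\operatorname{cap}_j(q;G)\Big).\tag{2}$$
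*The sum $\sum_lq(M_l)$ is almost surely infinite if $W(q;G)=\infty$, and almost surely finite otherwise.*

The simpler series $\sum_l\mathbb Eq(M_l)$ does not give this dichotomy. For standard normal observations, let $q(M_l)$ indicate that $|Y_1+\dots+Y_l|>\sqrt{l\log l}$. The expectations are not summable, but almost surely only finitely many of these events occur.

### 3.3. Thinning and localization

The next lemma lets us use a bound on the policy that holds only with positive conditional probability.

**LEMMA 4.** *Let $q_l\in[0,1]$ be adapted to a filtration $(\mathcal A_l)$. Let $D_l\in\mathcal A_\infty$ satisfy $\liminf_l\mathbb P\{D_l\mid\mathcal A_l\}>0$ almost surely. Then $\sum_lq_l\mathbf 1_{D_l}=\infty$ almost surely on $\{\sum_lq_l=\infty\}$.*

It also implies that, in an exponential family, only fluctuations of order $l^{-1/2}$ matter at almost every parameter.

**LEMMA 5.** *Let $G_\eta(dy)=\exp(\eta^T\gamma(y)-\psi(\eta))\nu(dy)$ for $\eta$ in an open convex set $H\subseteq\mathbb R^p$ on which $\nabla^2\psi$ is positive definite. Write $\bar\gamma(m)$ for the average of $\gamma$ over $m$. Given $q$, put*
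$$q^\eta(m)=q(m)\,\mathbf 1\{\|\bar\gamma(m)-\nabla\psi(\eta)\|\le|m|^{-1/2}\}.$$
*For Lebesgue almost every $\eta\in H$, we have $W(q;G_\eta)=\infty$ if and only if $W(q^\eta;G_\eta)=\infty$.*

## 4. Necessary and sufficient conditions for consistency

Fix a boundary state $b=(S,(G_x)_{x\in S},\zeta)$. Under $\mathbb P_b$, the observations of the types in $S$ are independent with these fixed laws. Let $\mathcal A_l$ be generated by the first $l$ observations of each of them. For $k\in\mathbb N^S$, let $Z_b(k)$ be the state with samples $M_{x,k_x}$ on $S$ and $\zeta$ on $S^c$.

A set $U$ of states is a *neighborhood* of $b$ if, $\mathbb P_b$-almost surely, $Z_b(k)\in U$ whenever $\min_xk_x$ is large enough. For example, $U$ may require the sample means to be within $\varepsilon$ of their limits, or within shrinking bounds supplied by the law of the iterated logarithm.

The *confined run from $k$* starts at $Z_b(k)$ and follows $\Pi$ until it first chooses a frozen type. That choice is called an *exit*.

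The basic comparison is between exiting and measuring one chosen type $x\in S$ again:
$$\Pi(z,S^c)\ge q(z_x)\,\Pi(z,S^c\cup\{x\}).\tag{3}$$
This says that, of these two outcomes, exit has conditional probability at least $q(z_x)$. Measurements of the other types in $S$ play no role.

To allow bounds involving several samples, we call any nonempty $C\subseteq S$ a *clock*. The *level* of $k$ is $\min_{x\in C}k_x$, and $L(k)$ is the set of types in $C$ attaining this minimum. Let $M_{C,l}$ be the sample formed by the vectors $(Y_{x,i})_{x\in C}$, $i\le l$, which have law $G_C=\bigotimes_{x\in C}G_x$. The general form of (3) is
$$\Pi(Z_b(k),S^c)\ge q(M_{C,l})\,\Pi\big(Z_b(k),S^c\cup L(k)\big)\quad\text{for all }k\text{ of level }l\text{ with }Z_b(k)\in U.\tag{4}$$

Let $D_l$ be the event that (4) holds. We call $q$ a *floor* on $U$ if $\liminf_l\mathbb P_b\{D_l\mid\mathcal A_l\}>0$ almost surely. In most applications (4) simply holds always. We call $q$ a *ceiling* on $U$ if (4), with the inequality reversed, holds almost surely for every $l$.

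**LEMMA 6.** (a) *Let $q$ be a floor on a set $U$, with $W(q;G_C)=\infty$. Almost surely, each confined run exits, leaves $U$, or has bounded level. If (4) holds almost surely for every $l$, then a confined run starting at level at most $2^{j_0}$ reaches level $2^{j_1}$ within $U$ with probability at most the right side of (2), with $G=G_C$.*

(b) *Let $q$ be a ceiling on a neighborhood of $b$, with $W(q;G_C)<\infty$. The probability that the confined run from $k$ ever exits tends to zero as $\min_xk_x\to\infty$.*

Accordingly, $b$ is *repelling* if, for some neighborhood and clock, it has a floor with infinite Wiener series. It is *trapping* if, for some neighborhood and clock, it has a ceiling with finite Wiener series.

A policy is *regular* if almost every sticking state $b$ has a neighborhood, a clock $C_b$, and a ceiling $q_b$ such that $c_bq_b$ is a floor for some constant $c_b\in(0,1]$.

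**THEOREM 1.** *In the model of section 2, the following hold.*

(a) *From any initial design, $\mathbb P\{N_\infty=n\mid B_n=b\}=0$ for almost every repelling $b$. Hence a policy is fully consistent if almost every sticking state is repelling.*

*For a given initial design, the neighborhood may be replaced by any set $U$ such that, given $B_n=b$, almost surely on $\{N_\infty=n\}$ we have $Z_t\in U$ for all large $t$.*

(b) *If a policy is fully consistent, then almost no sticking state is trapping.*

(c) *A regular policy is fully consistent if and only if*
$$\sum_{j=0}^\infty\operatorname{cap}_j(q_b;G_{C_b})=\infty\quad\text{for almost every sticking state }b.\tag{5}$$

With a point mass as the prior, the first assertion of (a) becomes a frequentist statement about any fixed collection of sampling distributions.

When $S=\{x\}$, we have $S^c\cup\{x\}=\mathcal X$, so (3) is an equality if $q$ is the exit probability itself. With two measurement types, every policy is therefore regular.

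**COROLLARY 1.** *Let $|\mathcal X|=2$. A policy is fully consistent if and only if $W(q;G_x)=\infty$ at almost every sticking state $(\{x\},G_x,\zeta)$. Here $q(m)$ is the probability of measuring the other type when $x$ has sample $m$ and the other type has sample $\zeta$.*

**COROLLARY 2.** *Let $\mathcal X$ be any finite set.*

(a) *Suppose the policy measures the type with the largest index $\nu_x(z_x)$, breaking ties in a fixed order. It is fully consistent if and only if, at almost every sticking state, $W(q_x;G_x)=\infty$ for each $x\in S$. Here $q_x(m)$ indicates that $x$, with sample $m$, is outranked by a frozen type.*

(b) *Suppose $\Pi(z,x)$ is proportional to a weight $w_x(z_x)\in(0,\infty)$. The policy is consistent if and only if, at almost every sticking state, $W(\min(1,1/w_x);G_x)=\infty$ for each $x\in S$.*

*Proof.* In (a), equality holds in (3) with $q=q_x$. In (b), it holds with $q=w/(w+w_x)$, where $w$ is the total weight of the frozen types. This function is within constant factors of $\min(1,1/w_x)$. Apply Theorem 1(a), (b) and the remark after Lemma 1. ∎

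We next recover the theorem of [10]. There, $\mathcal I$ is finite and the posterior is encoded by $K_t=\mathbb E_t\beta(\theta)$ for an integrable vector $\beta(\theta)$. The set $A_\kappa$ consists of the types whose value of information tends to zero along some sequence of beliefs converging to $\kappa$. The set $M_*$ consists of the $\kappa$ at which this happens for all types along all such sequences. The hypotheses are as follows.

- Along a convergent sequence of beliefs, if the value of learning each single $G_x$ tends to zero, then so does the value of learning all of them.
- A set $\widetilde{\mathcal K}$ almost surely contains every $K_t$ and their limit. Each $\kappa\in\widetilde{\mathcal K}\setminus M_*$ has an open neighborhood $O$ and a constant $c>0$ such that, for large $t$ and $K_t\in O\cap\widetilde{\mathcal K}$, the policy chooses outside $A_\kappa$ with probability at least $c$.

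Condition on a sticking value of $B_n$ for which $\{N_\infty=n\}$ has positive probability, discarding a null set of such values. On this event, Lemma 1 shows that $K_t$ converges to a constant $\kappa\in\widetilde{\mathcal K}$. It also shows that the value of learning everything, $\min_i\mathbb E_t\Delta_i$, converges to $g(B_n)>0$. Hence $\kappa\notin M_*$. The value of a type measured infinitely often tends to zero [10, proof of Lemma 4], so $S\subseteq A_\kappa$.

The constant $c$ is therefore a floor on the set of states with large total size and belief in $O\cap\widetilde{\mathcal K}$, and the run eventually stays in that set. Theorem 1(a) shows that such values of $B_n$ form a null set, which gives consistency.

Regularity cannot be dispensed with in an exact test based on floors and ceilings. Take three types and $s\in\{0,1\}$. Measure type 3 if $n_1=n_2>n_3$. Otherwise measure type 1 if $n_1\le n_2+s$, and type 2 if not. For $s=0$ every type is measured infinitely often, whereas for $s=1$ type 3 is eventually abandoned. Yet for $S=\{1,2\}$, under both policies, every large level of every clock contains a $k$ at which exit is certain and a $k$ at which a type in $L(k)$ is certain. By Lemmas 3 and 4, these boundary states are neither repelling nor trapping.

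## 5. Application to ranking and selection

Let $\mathcal X=\mathcal I=\{1,\dots,d\}$. Observations are real, $G_x$ has an integrable mean $\theta_x$, and the loss is $R(\theta;i)=\max_x\theta_x-\theta_i$. We write $\bar Y_{x,l}$ for the mean of the first $l$ observations of $x$, and $\bar Y_x$ for its sample mean in the current state.

### 5.1. Policies that follow the leader

Suppose that observations are normal with known variances and that the $\theta_x$ have independent nondegenerate normal priors. Every boundary state is sticking, because a frozen alternative may be either best or not best with positive conditional probability.

Consider a nonrandomized policy based on the counts and sample means. If $d\ge3$, assume that it always measures an alternative with the largest posterior mean or one with the smallest count. It may choose between these options in any way.

Given $x$ and the samples $\zeta$ of the other alternatives, let $E_l(x,\zeta)$ be the set of values of $\bar Y_{x,l}$ at which the policy does not measure $x$. Call these switching sets *thick* if, for some $\rho=\rho(x,\zeta)>0$ and all large $l$, the set $E_l(x,\zeta)$ is a union of intervals of length at least $\rho/\sqrt l$.

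**THEOREM 2.** *A policy of this form with thick switching sets is fully consistent if and only if, for every $x$, almost every $\zeta$, and Lebesgue almost every $u\in\mathbb R$,*
$$\liminf_{l\to\infty}\sqrt l\,\operatorname{dist}\big(u,E_l(x,\zeta)\big)<\infty.\tag{6}$$

*Proof.* If $|S|\ge2$, then almost surely there are $x,x'\in S$ with $\theta_x<\theta_{x'}$. On a neighborhood of the boundary state, $x$ has neither the largest posterior mean nor the smallest count. Thus (3) holds with $q=1$, and the state is repelling.

Now let $S=\{x\}$ and $\theta_x=u$. The indicator $q$ of the switching sets is both a floor and a ceiling. If (6) holds, there is a constant $K$ such that infinitely many $E_l$ contain an interval of length $\rho/\sqrt l$ within distance $K/\sqrt l$ of $u$. For these $l$, the probability that $\bar Y_{x,l}\in E_l$ is bounded away from zero. Lemma 2 gives $W(q;G_x)=\infty$.

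If (6) fails, the localized function in Lemma 5 vanishes on all large samples. For each $\zeta$, it follows that $W(q;G_x)<\infty$ for almost every such $u$. The conditional law of $\theta_x$ given $\zeta$ is equivalent to Lebesgue measure, so Theorem 1 completes the proof. ∎

For example, take $d=2$ and intervals $I_l$ of length $l^{-1/2}$. Measure the alternative with the larger count $l$, unless its sample mean lies in $I_l$, in which case measure the other. Since $\sum_l l^{-1/2}=\infty$, the intervals can be placed so that they cover every real number infinitely often. The policy is then fully consistent, although every open neighborhood of every sticking belief contains beliefs at which it measures the stuck alternative. If switching is allowed only when $l$ is a power of 2, the Borel–Cantelli lemma shows that (6) fails almost everywhere, wherever the intervals are placed.

### 5.2. The randomized OCBA policy

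Define the gaps $\delta_x=|\bar Y_x-\max_{y\ne x}\bar Y_y|$. For $\alpha>0$, consider the policy
$$\Pi(z,x)\ \propto\ h_x(z)\,\delta_x^{-\alpha},\tag{7}$$
where the $h_x$ lie between two positive constants. Unmeasured alternatives are measured first, and the policy is arbitrary when two sample means coincide.

The OCBA formula [6], with standard deviations $s_x$, gives weight $s_x^2\delta_x^{-2}$ to each alternative other than the leader $x^*$. The leader receives weight $s_{x^*}(\sum_{x\ne x^*}s_x^2\delta_x^{-4})^{1/2}$. Since $\delta_{x^*}=\min_{x\ne x^*}\delta_x$, sampling in proportion to these weights has the form (7) with $\alpha=2$.

When two alternatives with equal means are in the lead, the probability of measuring any other alternative tends to zero. The uniform bound of [10] is then unavailable.

**THEOREM 3.** (a) *Let $\alpha\le2$, and let $G_1,\dots,G_d$ be any fixed atomless laws with finite variances. From every initial design, policy (7) almost surely measures every alternative infinitely often. It is thus fully consistent under every prior carried by such laws.*

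(b) *Let $\alpha>2$ and $d\ge3$. Suppose observations are normal with unit variance, $\theta_1=\theta_2=0$, and the other means are independent standard normal variables. Then policy (7) is inconsistent.*

*Proof.* (a) We show that almost every boundary state is repelling. This is immediate if a frozen sample is empty. Otherwise let $v_x$ be the true mean for $x\in S$ and the frozen sample mean for $x\notin S$. Put $v=\max_xv_x$ and $C=\{x:v_x=v\}$. Almost surely, each frozen sample mean differs from all the other $v_x$.

Let $U$ consist of the states whose sample means are distinct and within $\varepsilon$ of the corresponding $v_x$. This is a neighborhood. For small $\varepsilon$, the alternatives in $C$ have the largest sample means throughout $U$, and all other gaps lie between positive constants. If $|C|=1$, the leader's gap does too, and there is a positive constant floor.

Suppose $|C|\ge2$. Then $C\subseteq S$, and we use it as the clock. For some $c>0$, the states $z=Z_b(k)\in U$ satisfy
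$$\Pi(z,S^c)\ge c\Big(\min_{x\in L(k)}\delta_x\Big)^\alpha\,\Pi(z,L(k)).\tag{8}$$
Relabel so that $1\in C$. Let $\sigma_x^2>0$ be the variance of $G_x$, and put $A=(2\sum_{x\in C}\sigma_x^2)^{1/2}$. For $l\ge1$, define
$$\Gamma_l=\Big\{\bar Y_{1,l}\ge v+\frac{2A}{\sqrt l},\quad \bar Y_{x,l}\le v-\frac{2A}{\sqrt l}\ \text{ for all }x\in C\setminus\{1\}\Big\},$$
$$H_l=\Big\{\Big|\sum_{i=l+1}^m(Y_{x,i}-v)\Big|\le\frac{Am}{\sqrt l}\ \text{ for all }m>l,\ x\in C\Big\}.$$
By the central limit theorem, $\mathbb P_b(\Gamma_l)$ has a positive limit. The event $H_l$ is independent of $\mathcal A_l$, and the Hájek–Rényi inequality [12] gives
$$\mathbb P_b(H_l^c)\le\frac l{A^2}\sum_{x\in C}\sigma_x^2\sum_{m>l}m^{-2}\le\frac12.$$

On $\Gamma_l\cap H_l$, for all $m\ge l$, we have $\bar Y_{1,m}\ge v-A/\sqrt l$ and $\bar Y_{x,m}\le v+A/\sqrt l$ for $x\in C\setminus\{1\}$. Consequently, if $k$ has level $l$ and $Z_b(k)\in U$, every $x\in L(k)$ has $\delta_x\ge A/\sqrt l$.

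Since $\alpha\le2$, (8) gives a constant $c'\in(0,1)$ such that (4) holds on $H_l$ with
$$q(M_{C,l})=\frac{c'}l\,\mathbf 1_{\Gamma_l}.$$
Hence $q$ is a floor. Because $\sum_{l\in J_j}1/l\le1$, the choice $f=q$ is feasible in (1). Therefore
$$W(q;G_C)\ge c'\sum_{l\ge1}\frac{\mathbb P_b(\Gamma_l)}l=\infty.$$
Theorem 1(a), with a point mass prior, excludes every value of $N_\infty$ that has a finite coordinate. Integrating over a prior and applying Lemma 1 gives full consistency.

(b) Take $n=(\infty,\infty,1,\dots,1)$ and $S=C=\{1,2\}$. With positive probability the frozen observations are negative and distinct. Every such boundary state is sticking.

Let $U$ require $\bar Y_1\ne\bar Y_2$ and, for $x=1,2$, that $k_x\ge k_0$ and $|\bar Y_x|\le\sqrt{\log k_x/k_x}$. This is a neighborhood by the law of the iterated logarithm. For large $k_0$, the frozen gaps are bounded away from zero on $U$, while $\delta_1=\delta_2\le2\sqrt{\log l/l}$ at level $l$. Thus $\min\{1,K(\log l/l)^{\alpha/2}\}$ is a ceiling for some $K$. It is summable, so its Wiener series is finite.

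By Lemma 6(b), the confined run from a sufficiently large $k$ has positive probability of never exiting. Given all the observations, the run from $0$ almost surely has positive probability of visiting the design $(k,1,\dots,1)$. Hence Lemma 1(iii) fails. ∎

The proof of (a) uses the bounds on $h_x$ only in a neighborhood of each boundary state. It therefore also applies when the $s_x$ are sample standard deviations and each alternative starts with at least two observations. This is the policy OCBA-R of [17], where infinite sampling was proved for normal observations with pairwise distinct means.

## 6. Conclusion

Consistency does not require a uniform chance of escape near each sticking state. It is enough that the opportunities for escape have infinite total capacity, and for regular policies this condition characterizes full consistency. The test applies to arbitrary sampling distributions and can locate the exact point at which a family of policies ceases to be consistent. We leave open the case of infinitely many measurement types, and that of irregular policies, for which the order of sampling among the stuck types can decide the outcome.

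## Appendix

**Proof of Lemma 1.** Let $\mathcal G_n$ be generated by all the $\xi_t$ and the $Y_{x,l}$ with $l\le n_x$, and complete all $\sigma$-algebras. By the strong law of large numbers, $B_n$ is $\mathcal G_n$-measurable. Given $(\theta,B_n)$, the generators of $\mathcal G_n$ consist of independent uniforms, independent draws from $G_x$ for $x\in S$, and uniformly random orderings of the frozen samples. Their conditional law depends only on $B_n$. Hence $\mathbb E[\varphi(\theta)\mid\mathcal G_n]=\mathbb E[\varphi(\theta)\mid B_n]$.

The run can be reconstructed from $\mathcal G_n$ until it requests an observation beyond $n$. Thus $H=\{N_\infty\le n\}$ belongs to both $\mathcal G_n$ and $\mathcal F_\infty$, and $A\cap H\in\mathcal G_n$ for every $A\in\mathcal F_\infty$. On $\{N_\infty=n\}$, all generators of $\mathcal G_n$ are eventually revealed, so the two $\sigma$-algebras have the same trace on that event. Conditional expectations with respect to them therefore agree there [14, Lemma 6.2]. Martingale convergence proves the first assertion.

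Put $g_t=\inf_i\mathbb E_t\Delta_i$ for $t\le\infty$. The history is independent of $\theta$ given $(G_x)_{x\in\mathcal X}$, so $\mathbb E_tR(\theta;i)=\mathbb E_t\bar R_i$. Consistency therefore means $\mathbb Eg_t\to0$. Jensen's inequality gives $\mathbb Eg_t\ge\mathbb Eg_\infty$. Also $\limsup_tg_t\le g_\infty$, and $g_t$ is dominated by a uniformly integrable martingale. Hence $\mathbb Eg_t\to\mathbb Eg_\infty$. Since $g_\infty=g(B_n)$ on $\{N_\infty=n\}$, (i) and (ii) are equivalent.

Finally, the property of $H$ noted above gives, for each $i$,
$$\mathbf 1_H\,\mathbb E_\infty\Delta_i=\mathbb E_\infty\big[\mathbf 1_H\mathbb E[\Delta_i\mid\mathcal G_n]\big]\ge\mathbb E_\infty[\mathbf 1_Hg(B_n)].$$
Thus $\mathbb Eg_\infty\ge\mathbb E[\mathbf 1_Hg(B_n)]$. So (i) implies (iii), which implies (ii). ∎

**Proof of Lemma 2.** Given the observations, mark each $l\in J_j$ independently with probability $q(M_l)$. Then $p_j$ is the probability of at least one mark.

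Let $f(m)$ be $q(m)$ times the probability, starting from $M_{|m|}=m$, that no later index in $J_j$ is marked. Decomposition by the last mark shows that $V_jf(m)$ is the probability of a mark at or after $|m|$, and that $\sum_{l\in J_j}\mathbb Ef(M_l)=p_j$. Hence $f$ is feasible and $\operatorname{cap}_j\ge p_j$.

Conversely, take any feasible $f$ and mark with probabilities $f(M_l)$. The probability of a mark is at most $p_j$. By the Markov property of $(M_l)$ and the bound $V_jf\le1$, the conditional expected number of marks after the first is at most one. The expected total, $\sum_{l\in J_j}\mathbb Ef(M_l)$, is therefore at most $2p_j$. ∎

**Proof of Lemma 3.** Let $\mathcal A_l=\sigma(Y_1,\dots,Y_l)$, and let $\|\cdot\|$ be the $L^2$ norm.

Suppose $h$ is a centered square-integrable function of $M_{2l}$. Let $u$ and $u'$ be its conditional expectations given the first and the last $l$ of the $2l$ observations. They are independent, centered, and identically distributed, so
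$$0\le\|h-u-u'\|^2=\|h\|^2-2\|u\|^2.$$
Without centering, this reads
$$\|\mathbb E[h\mid\mathcal A_l]\|^2\le\tfrac12\|h\|^2+\tfrac12(\mathbb Eh)^2.\tag{9}$$

Put $F_j=\prod_{l\in J_j}(1-q(M_l))$ for $j_0\le j<j_1$, and $F_j=1$ for $j\ge j_1$. Define
$$u_j=\mathbb E[F_{j+2}F_{j+4}\cdots\mid\mathcal A_{2^{j+1}}],\qquad h_j=\mathbb E[F_ju_j\mid\mathcal A_{2^j}].$$
By the Markov property, $h_j$ is a function of $M_{2^j}$. For $j_0\le j<j_1$, the bound $0\le F_j\le1$ and the Cauchy–Schwarz inequality give
$$\|h_j\|^2\le\|u_j\|^2,\qquad(\mathbb Eh_j)^2\le(1-p_j)\|u_j\|^2.\tag{10}$$
If also $j\ge j_0+2$, then $u_{j-2}=\mathbb E[h_j\mid\mathcal A_{2^{j-1}}]$. By (9) and (10),
$$\|u_{j-2}\|^2\le(1-p_j/2)\|u_j\|^2.$$

Let $\mathcal P$ be the set of even indices, or the set of odd indices, in $[j_0,j_1)$. Use (10) at its first index and iterate the last inequality over the others. Since $u_j=1$ at its last index, we obtain
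$$\Big(\mathbb E\prod_{j=j_0}^{j_1-1}F_j\Big)^2\le\Big(\mathbb E\prod_{j\in\mathcal P}F_j\Big)^2\le\prod_{j\in\mathcal P}(1-p_j/2).$$
Multiplying the bounds for the two choices of $\mathcal P$ gives $\mathbb E\prod_jF_j\le\exp(-\frac18\sum_jp_j)$. Lemma 2 now gives (2).

If $W(q;G)=\infty$, then by (2) every tail product of the factors $1-q(M_l)$ vanishes almost surely. This forces $\sum_lq(M_l)=\infty$. If $W(q;G)<\infty$, then $\sum_jp_j<\infty$, so almost surely only finitely many indices are marked. The second Borel–Cantelli lemma, applied conditionally on the observations, gives $\sum_lq(M_l)<\infty$. ∎

**Proof of Lemma 4.** Take independent uniform variables $\omega_l$, independent of $\mathcal A_\infty$, and mark $l$ when $\omega_l<q_l$. Let $\mathcal A'_l=\mathcal A_l\vee\sigma(\omega_i:i\le l)$. Let $H_m$ be the event that $D_l$ occurs for some marked $l\ge m$. For $l\ge m$,
$$\mathbb P\{H_m\mid\mathcal A'_l\}\ge\mathbf 1\{l\text{ is marked}\}\,\mathbb P\{D_l\mid\mathcal A_l\}.$$
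The left side tends to $\mathbf 1_{H_m}$ by Lévy's zero–one law.

On $\{\sum_lq_l=\infty\}$ there are almost surely infinitely many marks, so the right side has positive upper limit. Hence every $H_m$ occurs. The first Borel–Cantelli lemma, applied conditionally on $\mathcal A_\infty$, then gives $\sum_lq_l\mathbf 1_{D_l}=\infty$. ∎

**Proof of Lemma 5.** One implication follows from $q^\eta\le q$. For the other, draw $\eta$ uniformly from a closed ball $O\subset H$, and then draw the observations from $G_\eta$. Let $(\mathcal A_l)$ be their completed filtration. Choose $0<\lambda\le\Lambda$ with $\lambda I\preceq\nabla^2\psi\preceq\Lambda I$ on $O$.

The map $\nabla\psi$ is a diffeomorphism of $H$ onto an open set. Almost surely, $\hat\eta_l=(\nabla\psi)^{-1}(\bar\gamma(M_l))$ is therefore eventually defined and converges to $\eta$, an interior point of $O$. In particular,
$$D_l=\{\|\bar\gamma(M_l)-\nabla\psi(\eta)\|\le l^{-1/2}\}\in\mathcal A_\infty.$$

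For large $l$, the likelihood ratio of $\eta'\in O$ to $\hat\eta_l$ lies between $\exp(-\Lambda l\|\eta'-\hat\eta_l\|^2/2)$ and $\exp(-\lambda l\|\eta'-\hat\eta_l\|^2/2)$. The ball of radius $1/(\Lambda\sqrt l)$ about $\hat\eta_l$ is eventually contained in $O$, and $D_l$ holds if $\eta$ lies in that ball. Writing $v_p$ for the volume of the unit ball, we obtain
$$\liminf_l\mathbb P\{D_l\mid\mathcal A_l\}\ge v_p\Lambda^{-p}e^{-1/(2\Lambda)}\Big(\frac\lambda{2\pi}\Big)^{p/2}>0.$$

By Lemma 4, $\sum_lq(M_l)=\infty$ almost surely implies $\sum_lq^\eta(M_l)=\infty$. Fubini's theorem and Lemma 3 give the claim for almost every $\eta\in O$. Countably many such balls cover $H$. ∎

**Proof of Lemma 6.** Condition on all observations of the types in $S$, and write $q_l=q(M_{C,l})$. The confined run is then a Markov chain on $\mathbb N^S$ whose level increases by at most one at each step.

(a) Stop the run also when it leaves $U$. Let $l_0$ be its initial level, and let $r_l$ be its conditional probability of reaching level $l\ge l_0$. To reach level $l+1$, it must make a choice in $S^c\cup L(\cdot)$ at level $l$, and the first such choice must lie in $L(\cdot)$. On $D_l$, every $k$ of level $l$ with $Z_b(k)\in U$ satisfies
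$$\Pi(Z_b(k),L(k))\le(1-q_l)\,\Pi(Z_b(k),S^c\cup L(k)).$$
Summing over the time and position of that first choice gives $r_{l+1}\le(1-q_l\mathbf 1_{D_l})r_l$. Hence
$$r_m\le\prod_{l=l_0}^{m-1}(1-q_l\mathbf 1_{D_l}).$$
By Lemmas 3 and 4, this product tends to zero almost surely. When every $D_l$ is almost sure, taking expectations and using (2) gives the stated bound.

(b) Let $H_k$ be the event that $Z_b(k')\in U$ for all $k'\ge k$. At any one level, the run makes at most $|C|$ choices in $S^c\cup L(\cdot)$, because each such choice ends the run or raises a count in $C$ above that level.

On $H_k$, sum the ceiling inequality over the time spent at level $l$ and take conditional expectations. The conditional probability of exiting at that level is at most $|C|q_l$. The probability of ever exiting is therefore at most
$$\mathbb P_b(H_k^c)+\mathbb E_b\min\Big(1,\ |C|\sum_{l\ge\min_xk_x}q_l\Big).$$
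The first term tends to zero because $U$ is a neighborhood. The second does so by Lemma 3 and bounded convergence. ∎

**Proof of Theorem 1.** (a) Fix an initial design and $n$. Given $B_n=b$, the observations of the types in $S$ have law $\mathbb P_b$, and the $\xi_t$ remain independent uniforms. Let $q$ be a floor on $U$ with infinite Wiener series. Under either hypothesis on $U$, the run eventually stays in $U$, almost surely on $\{N_\infty=n\}$.

On that event there are thus $t$ and $k$ such that $Z_t=Z_b(k)$ and the confined run from $k$, driven by $\xi_{t+1},\xi_{t+2},\dots$, never exits, stays in $U$, and has unbounded level. For each of the countably many pairs $(t,k)$, Lemma 6(a) shows that this has probability zero. Hence $\mathbb P\{N_\infty=n\mid B_n=b\}=0$.

If this holds at almost every sticking state, integration gives Lemma 1(ii). The conditional probability is a measurable function of $b$, so the neighborhood, clock, and floor need not be chosen measurably in $b$.

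(b) Fix $n$ with $S\ne\mathcal X$, and fix $k\in\mathbb N^S$. Use the initial design equal to $k$ on $S$ and to $n$ on $S^c$. Given $B_n=b$, the event $\{N_\infty\le n\}$ is the event that the confined run from $k$ never exits. By full consistency and Lemma 1(iii), it has probability zero at almost every sticking state. This holds simultaneously for all $k$, since there are countably many. At a trapping state, Lemma 6(b) shows that the same probability is positive for large $k$.

(c) If (5) holds, then $W(c_bq_b;G_{C_b})=\infty$ at almost every sticking state, so (a) gives full consistency. Conversely, a sticking state with $W(q_b;G_{C_b})<\infty$ is trapping. By (b), full consistency implies (5). ∎
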